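# The Last Layer Is Worth a Logarithm: Approximating Radially Symmetric Functions at Every Fixed Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well ReLU networks of any fixed depth approximate Lipschitz radial functions in high dimension $d$. With $k$ hidden layers of width $n$ followed by one of width $m$, the worst-case error on the cube inscribed in the unit ball is $\Theta((d/n)^{2k}/\log m)$. This holds for $m$ from polynomial in $n$ to exponential in $d$, with no restriction on the magnitude of the weights. Consequently, up to logarithmic factors, $d\epsilon^{-1/(2k)}+\epsilon^{-1}$ weights are necessary and sufficient for a $(k+2)$-layer network to reach error $\epsilon$ on $\mathbb R^d$.

## 1 Introduction

Radial functions are a standard test of what depth contributes to a neural network. McCane and Szymanski (2017) approximate them by repeatedly folding the input space. For a 1-Lipschitz profile supported on $[0,1]$ and error $\epsilon$, they bound the number of weights by $O(d^2+d\log(1/\epsilon)+\epsilon^{-2})$, against $O(d^2\epsilon^{-2})$ for a 3-layer network. Since both figures are upper bounds, two questions remain:

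1. how small can a 3-layer network really be; and
2. how much does each further layer save?

We answer both up to logarithmic factors. Three layers need $d/\sqrt\epsilon+1/\epsilon$ weights, and $k+2$ layers need $d\epsilon^{-1/(2k)}+1/\epsilon$. Three layers therefore already meet the bound stated for the deep folding network. Depth does help, however: at $\epsilon=1/d$ the optimal sizes for $3,4,5,\dots$ layers are $d^{3/2},d^{5/4},d^{7/6},\dots$.

The main contribution is the lower bound. A count of linear regions suggests that every hidden layer of width $n$ can divide the error by $(n/d)^2$. We show that the last one can divide it only by the logarithm of its width, and that this logarithm is attained.

## 2 Related Work

Most lower bounds for radial and related functions concern a single hidden layer. These include the separations of Eldan and Shamir (2016), Daniely (2017), Safran, Reichman and Valiant (2024), and Bortolotto, Ganacim and Oliveira (2026). In the other direction, Safran, Eldan and Shamir (2019) show that one hidden layer of size polynomial in $d$ approximates Lipschitz radial functions to any fixed accuracy. Our Lemma 2(b) uses the same phenomenon. Chui, Lin and Zhou (2019) obtain rates in terms of the smoothness of the profile.

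For $k+1$ hidden layers, the lower bounds we know of for radial functions come from counting. Counting linear pieces along a line gives width $\epsilon^{-1/(2k+2)}$ (Yarotsky, 2017; Safran and Shamir, 2017), and counting them in $\mathbb R^d$ adds a factor $d$. Counting oscillations (Telgarsky, 2016) or sign patterns (Bartlett et al., 2019) gives bounds that do not grow with $d$. For three layers and $\epsilon=1/d$ these methods reach $d^{5/4}$, whereas the answer is $d^{3/2}$ up to logarithms. Safran (2026) proves an exponential depth hierarchy for specially constructed targets. That work also uses the observation that a network is shallower wherever its early neurons do not switch.

Several other ideas are borrowed. The fold construction for the norm is closely related to that of Ben-Tal and Nemirovski (2001). Our folds are a wide version of the squaring network of Yarotsky (2017). Bounding rank through a spectral norm is standard in communication complexity (e.g. Forster, 2002). Projecting sections of a convex body is the idea behind the quotient of subspace theorem (V. Milman, 1985). Vardi and Shamir (2020) remove large weights by adding layers. We cannot afford that, so Lemma 3 treats large weights directly.

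Section 3 proves the main theorem and Section 4 applies it. Quoted results and the three longer proofs are in the appendices.

## 3 Theory

### 3.1 Context and Notation

Let $\sigma(t)=\max(0,t)$ and $d\ge2$. Let $\mathcal F$ be the set of 1-Lipschitz functions on $[0,\infty)$ that vanish on $[1,\infty)$. For Lipschitz constant $L$ and radius $R$, replace $\epsilon$ by $\epsilon/(LR)$ throughout.

Fix $k\ge1$. An *$(n,m)$-network* has $k$ *inner* ReLU layers of width at most $n$, a *last* ReLU layer of width at most $m$, and an affine output. This makes $k+2$ layers, so $k=1$ is the 3-layer case. Weights are arbitrary reals. When counting weights we follow McCane and Szymanski in allowing summation units: an affine combination of one layer may be formed once and reused by the next.

Write $B^p$ for the unit ball of $\mathbb R^p$, and $Q=[-d^{-1/2},d^{-1/2}]^d\subset B^d$. Define
$$
\mathcal E_k(n,m)=\sup_{f\in\mathcal F}\ \inf_g\ \sup_{x\in Q}|g(x)-f(\|x\|)|,
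$$
where $g$ ranges over $(n,m)$-networks.

A set $X$ in a $p$-dimensional space has volume $|X|$ and *volume radius* $\operatorname{rad}X=(|X|/|B^p|)^{1/p}$. Since $|B^d|\le(2\pi e/d)^{d/2}$, we have $\operatorname{rad}Q\ge0.48$. Logarithms are to base 2. The positive constants $c,C$ and those in $O(\cdot)$ depend only on $k$, and may change between statements.

### 3.2 Folding Networks of Fixed Depth

The inner layers fold each coordinate onto a short interval and record how much this removes from its square.

**Lemma 1 (Folding the square).** *Let $0<\eta\le1$. There are $k$ ReLU layers, with $O(d\eta^{-1/(2k)})$ neurons and weights, whose affine outputs $A(x)\ge0$ and $y(x)\in\mathbb R^d$ satisfy, on $Q$,*
$$
\|x\|^2=A+\|y\|^2,\qquad \|y\|^2\le\eta(\|x\|+\|x\|^2).
$$
*With $O(\log d)$ times as many neurons and weights, the same holds on $\mathbb R^d$ with $\|x\|$ replaced by $\|\bar x\|$, where $\bar x_i=\min(|x_i|,1)$.*

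The last layer can ignore the residual $y$, or recover part of it at exponential cost.

**Lemma 2 (Last layer).** *Let $f\in\mathcal F$. Adding one ReLU layer to Lemma 1 approximates $f(\|x\|)$:*

*(a) within $O(\eta)$, on $Q$ or on $\mathbb R^d$ respectively, using $O(1/\eta)$ further neurons and weights;*

*(b) within $O(\eta/T)$ on $Q$, using $(2^Td/\eta)^{O(1)}$ further neurons, for any integer $T\ge1$.*

Both lemmas are proved in Appendix B.

### 3.3 Arbitrary Networks of Fixed Depth

No network does better than this construction, apart from a constant factor.

**Theorem 1.** *If $n\ge Cd$ and $n^C\le m\le2^{cd}$, then*
$$
c\,\frac{(d/n)^{2k}}{\log m}\ \le\ \mathcal E_k(n,m)\ \le\ C\,\frac{(d/n)^{2k}}{\log m}.
$$
*The lower bound holds whenever $d\le n\le m\le2^{cd}$.*

Assume $d\le n\le m$ and put $\rho=(d/n)^k$. A *cell* is a nonempty set of inputs obtained by specifying which inner neurons have positive input. Cells are convex. On the closure of a cell, the network is an affine function plus a linear combination of $m$ ReLUs of affine functions. We call such a function *shallow*.

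On a $p$-dimensional space, $n$ affine functions have at most $\sum_{i\le p}\binom ni\le(en/p)^p$ positivity patterns. Applying this layer by layer, an affine subspace of dimension $p\ge d/2$ meets at most
$$
\big((2e)^k/\rho\big)^p \tag{1}
$$
cells.

We will find, inside one cell, a piece of the Fourier kernel whose rank is too high for a shallow function. This takes three lemmas. A function of $(x,y)$ has *rank* at most $N$ if it is a sum of $N$ products $u(x)v(y)$.

**Lemma 3 (Shallow functions give low rank).** *Let $K\subset B^d$ be a convex body. Let $M\ge\max(m,d,M_0)$, where $M_0$ is an absolute constant, and let $\phi:K\to[-1,1]$ be $M$-Lipschitz. Suppose a shallow function with $m$ neurons is within $1/8$ of $\phi$ on $K$. Then $\phi((x+y)/2)$ is within $1/4$, on $K\times K$, of a polynomial of rank at most $M^{17}$.*

The proof, in Appendix C, merges neurons whose hyperplanes almost coincide. The remaining coefficients are at most exponentially large, so after smoothing each term can be replaced by a polynomial of moderate degree.

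The next lemma finds two sections of a cell that are orthogonal except along a small subspace $F$, and that both have large projections onto $F$. Write $\pi_F$ for the orthogonal projection.

**Lemma 4 (Two sections of a cell).** *Let $S\subset B^d$ be compact with $\operatorname{rad}S\ge1/4$, and let $2\le r\le d/3$ be an integer. There are a cell $P$, a point $z$, an orthogonal decomposition $\mathbb R^d=F\oplus E_1\oplus E_2$ with $\dim F=r$, and convex bodies $K_i$ in $F\oplus E_i$, such that for $i=1,2$,*
$$
z+K_i\subset\overline{\operatorname{conv}}(P\cap S),\qquad \operatorname{rad}(\pi_FK_i)\ge c\rho .
$$

*Proof.* Let $z$ be uniform in $S$ and let $P$ be its cell. For a fixed subspace $V$ of dimension $p\ge d/2$, put $S_V(z)=P\cap S\cap(z+V)$. Set $\beta=2^{-8}(2e)^{-k}$.

By (1), on each translate of $V$ the points $z\in S$ with $\operatorname{rad}S_V(z)<\beta\rho$ have volume at most $2^{-8p}|B^p|$. Integrate over the unit ball of $V^\perp$ and use $B^p\times B^{d-p}\subset\sqrt2B^d$. This gives
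$$
\Pr[\operatorname{rad}S_V(z)<\beta\rho]\le\frac{2^{-8p}|B^p||B^{d-p}|}{|S|}\le2^{-4d}(4\sqrt2)^d\le\frac18 .
$$

Now choose the decomposition uniformly at random, independently of $z$, with $\dim E_1$ and $\dim E_2$ differing by at most one. Then $V_i=F\oplus E_i$ has dimension at least $d/2$. Put $K_i=\overline{\operatorname{conv}}\,S_{V_i}(z)-z$. With probability at least $7/8$ we have $\operatorname{rad}K_i\ge\beta\rho$.

The set $K_i$ depends only on $z$ and $V_i$. Given these, $F$ is a uniform $r$-dimensional subspace of $V_i$. By Fact A and Markov's inequality, $\operatorname{rad}(\pi_FK_i)<\frac12\operatorname{rad}K_i$ has probability at most $1/8$. With probability at least $1/2$, none of the four bad events occurs. ∎

**Lemma 5 (Oscillation bound).** *Let $S$ be as in Lemma 4, and let $\omega\ge1$ satisfy $\log(m\omega)\le cd$. Suppose an $(n,m)$-network is within $1/8$ of $\cos(\omega\|x\|^2)$ on $\overline{\operatorname{conv}}(P\cap S)$ for every cell $P$. Then*
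$$
\omega\rho^2\le C\log(m\omega).
$$

*Proof.* Put $N=\max(m,2\omega,M_0)^{17}$ and $r=\lceil\log N\rceil+2$. Then $r=O(\log(m\omega))$, so $r\le d/3$ if $c$ is small. Apply Lemma 4. The set $K=\overline{\operatorname{conv}}(P\cap S)$ has nonempty interior because it contains both $z+K_i$, and the network is shallow on $K$.

Let $X_i=\pi_FK_i$. For $s\in X_1$, let $x(s)$ be the point of least norm in $K_1$ that projects to $s$. Define $y(t)\in K_2$ for $t\in X_2$ likewise. Since $E_1\perp E_2$, we have $\langle x(s),y(t)\rangle=\langle s,t\rangle$. Hence
$$
\vartheta(s,t):=\omega\Big\|z+\frac{x(s)+y(t)}2\Big\|^2=\alpha_1(s)+\alpha_2(t)+\frac\omega2\langle s,t\rangle
$$
for real measurable functions $\alpha_1,\alpha_2$. By Lemma 3, $H=\cos\vartheta$ is everywhere within $1/4$ of a function $H'$ of rank at most $N$.

Give $X_1$ and $X_2$ their uniform probability measures, and regard functions of $(s,t)$ as integral operators between the two $L^2$ spaces. For $j=\pm1,\pm2$, the factors $e^{ij\alpha_1}$ and $e^{ij\alpha_2}$ act unitarily. Plancherel's theorem and $|B^r|\ge(2/\sqrt r)^r$ therefore give
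$$
\|e^{ij\vartheta}\|_{\rm op}\le\frac{(4\pi/\omega)^{r/2}}{\sqrt{|X_1||X_2|}}\le\Big(\frac{C_1r}{\omega\rho^2}\Big)^{r/2},
$$
where $C_1$ depends only on $k$.

Suppose $\omega\rho^2\ge4C_1r$. Then $\|H\|_{\rm op}\le2^{-r}$ and $|\mathbb E\cos2\vartheta|\le2^{-r}$, so the Hilbert–Schmidt norm satisfies
$$
\|H\|_{\rm HS}^2=\tfrac12+\tfrac12\mathbb E\cos2\vartheta\ge\tfrac14 .
$$
On the other hand, if $\Pi$ is the orthogonal projection onto the range of $H'$, then
$$
\|H\|_{\rm HS}^2=\|\Pi H\|_{\rm HS}^2+\|(I-\Pi)(H-H')\|_{\rm HS}^2\le N4^{-r}+\tfrac1{16}\le\tfrac18 .
$$
This contradiction shows that $\omega\rho^2<4C_1r$. ∎

*Proof of Theorem 1.* For the lower bound, let $\Gamma$ be a large constant. Let $\omega$ be the least element of $\pi/2+\pi\mathbb Z$ with $\omega\ge\Gamma\rho^{-2}\log m$. The function
$$
f(t)=\frac{\cos(\omega t^2)}{2\omega}\quad(0\le t\le1),
$$
extended by zero, lies in $\mathcal F$.

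Since $\rho^{-2}\le m^{2k}$, we have $\log(m\omega)=O(\log m+\log\Gamma)$. Fix $\Gamma$ so large that the conclusion of Lemma 5 fails. Its hypothesis on $\log(m\omega)$ holds once the constant in $m\le2^{cd}$ is small enough. Taking $S=Q$, no $(n,m)$-network is within $1/8$ of $\cos(\omega\|x\|^2)$ on $Q$. Thus $\mathcal E_k(n,m)\ge1/(16\omega)$, as required.

For the upper bound, take $\eta=(C_2d/n)^{2k}$, with $C_2$ large enough that the layers of Lemma 1 have width at most $n$. Apply Lemma 2(b) with $T=\lfloor c_2\log m\rfloor$. Since $d/\eta\le n^{2k}$, the last layer has width at most $m$ if $c_2$ is small and $m\ge n^C$. ∎

## 4 Applications

### 4.1 Number of Weights

Let $W_k(d,\epsilon)$ be the least $W$ such that, for every $f\in\mathcal F$, some $(k+2)$-layer network with at most $W$ nonzero weights is within $\epsilon$ of $f(\|x\|)$ on all of $\mathbb R^d$. For $k=1$ this is the quantity against which McCane and Szymanski measure their construction.

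**Theorem 2.** *For all $d\ge2$ and $0<\epsilon\le c$,*
$$
c\left(\frac{d}{(\epsilon\log(d/\epsilon))^{1/(2k)}}+\frac1{\epsilon\log(1/\epsilon)}\right)\le W_k(d,\epsilon)\le C\left(\frac{d\log d}{\epsilon^{1/(2k)}}+\frac1\epsilon\right).
$$

*Proof.* The upper bound follows from Lemmas 1 and 2(a). Write $W=W_k(d,\epsilon)$.

At $N=\lfloor1/(4\epsilon)\rfloor$ points spaced $4\epsilon$ apart on a ray, functions in $\mathcal F$ take the values $\pm2\epsilon$ with arbitrary signs. Restricted to the ray, networks with $W$ weights have $W^{O(W)}$ architectures. Fact C gives $2^N\le(WN)^{O(W)}$, which yields the second term.

For the first term, note that $W\ge d$, since a network approximating $\sigma(1-\|x\|)$ must read every coordinate. We may assume $W\le d/\epsilon$, as otherwise there is nothing to prove. Each layer has at most $W$ nonconstant neurons. If $W\le2^{cd}$, Theorem 1 with $n=m=W$ gives $\epsilon\ge c(d/W)^{2k}/\log(d/\epsilon)$, as required. Otherwise $2^{cd}<d/\epsilon$, so $d=O(\log(1/\epsilon))$, and the first term is at most a constant times the second. ∎

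### 4.2 The Cone

The hard function in Theorem 1 changes with the size of the network. A single kink in the profile is enough to force the same exponent.

**Theorem 3.** *Let $d\le n\le2^{cd}$. Every $(n,n)$-network $g$ satisfies*
$$
\sup_{x\in\mathbb R^d}|g(x)-\sigma(1-\|x\|)|\ge c\,\frac{(d/n)^{2k}}{(\log n)^{2k+2}} .
$$

*Proof.* Call the error $\epsilon$. For a large constant $\Gamma$, put
$$
J=\lceil\Gamma\log n\rceil,\qquad q=\lceil Jn/d\rceil,\qquad\gamma=q^{-2k},\qquad\omega=J/(100\gamma).
$$

At least half the volume of $Q$ has $\|x\|\ge1/4$. So some shell $\{j\gamma\le\|x\|^2\le(j+1)\gamma\}$ meets this part of $Q$ in a compact set $S$ of volume at least $\gamma|Q|/2$. If $c$ is small in terms of $\Gamma$, then $\operatorname{rad}S\ge1/4$.

Consider a convex combination of points of $S$ that are pairwise within $\sqrt\gamma$. Its squared norm is their mean squared norm minus their variance, so it lies in $[(j-1)\gamma,(j+1)\gamma]$ and is at least $1/16-\gamma$. Its norm therefore lies in a fixed interval $I\subset[1/8,1]$ of length at most $8\gamma$.

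Interpolate $\cos(\omega t^2)$ on $I$ with $J$ equal pieces. Its first two derivatives are bounded by $2\omega$ and $6\omega^2$. The interpolant thus has error at most $1/16$, and has the form
$$
b_0+\sum_{i=1}^Jb_i\,\sigma(a_i-t),\qquad a_i\in I,\quad|b_i|\le4\omega .
$$
Hence $b_0+\sum_ib_ia_i\,g(x/a_i)$ is within $1/16+4J\omega\epsilon$ of $\cos(\omega\|x\|^2)$ whenever $\|x\|\in I$.

To the inner layers of this network, add the folding chain (2) of Appendix B for each $x_i+d^{-1/2}\in[0,2d^{-1/2}]$, with parameter $q$. The chains do not feed the output, but they refine the cells. The result of each chain is affine on a cell, which confines $x_i$ to an interval of length $d^{-1/2}q^{-k}$ within $Q$. So every cell meets $Q$ in a set of diameter at most $\sqrt\gamma$.

We now have a $(3dq,3dq)$-network, for which $\rho^2=9^{-k}\gamma$. If $\epsilon\le1/(64J\omega)$, Lemma 5 gives $J=O(\log n+\log J)$, which is false for large $\Gamma$. Therefore $\epsilon>1/(64J\omega)\ge\gamma/J^2$, and the bound follows. ∎

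By contrast, Lemma 1 with $k+1$ layers approximates $\|x\|^2$ on $Q$ within $O((d/n)^{2k+2})$. The kink costs one whole layer.

## 5 Discussion

McCane and Szymanski suggest that depth is best exploited by operations, such as folds, that act on many parts of the input space at once. Theorem 1 confirms this for Lipschitz radial functions at fixed depth, since folds in the inner layers are optimal up to a constant. It also identifies a limit that region counting misses. The inner layers must determine the radius almost to full accuracy, because improving on them by a factor $T$ takes a last layer of size exponential in $T$.

The bounds of Theorem 1 match up to constants, but those of Theorem 2 differ by logarithmic factors, and we have not closed that gap. Theorem 2 counts weights in every dimension. We have not determined the least number of neurons when $d$ is much smaller than $1/\epsilon$.

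# Appendices

## A Preliminaries

Besides John's ellipsoid theorem and Jackson's approximation theorem, we use three published results.

**Fact A** (E. Milman and Yehudayoff, 2023). *If $K\subset\mathbb R^p$ is a convex body, $1\le r<p$, and $F$ is a uniformly random $r$-dimensional subspace, then*
$$
\mathbb E\big[(\operatorname{rad}\pi_FK)^{-rp}\big]\le(\operatorname{rad}K)^{-rp}.
$$

**Fact B** (Klusowski and Barron, 2018). *Let $\psi(x)=\int e^{i\langle\xi,x\rangle}\hat\psi(\xi)\,d\xi$ be a real function on $\mathbb R^p$ with $v=\int\|\xi\|_1^2|\hat\psi(\xi)|\,d\xi<\infty$. Some shallow function with $N$ neurons is within $O(v\sqrt{(p+\log N)/N})$ of $\psi$ on $[-1,1]^p$.*

**Fact C** (Bartlett et al., 2019). *An architecture of fixed depth with ReLU and linear units and $W\ge2$ parameters produces at most $(WN)^{O(W)}$ sign patterns on $N$ given inputs.*

## B Folding Networks

*Proof of Lemma 1.* Let $D_h(u)=\operatorname{dist}(u,h\mathbb Z)$, and let $q$ be a positive integer. On $[0,qh]$, both $D_h(u)$ and $u^2-D_h(u)^2$ are piecewise linear with knots in $\frac h2\mathbb Z$, because $u^2-(u-jh)^2$ is affine. Both are therefore combinations of the $2q$ neurons $\sigma(u-jh/2)$, $0\le j<2q$.

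For $u\in[0,s]$, define the *folding chain*
$$
u_0=u,\qquad u_l=D_{s/q^l}(u_{l-1})\quad(1\le l\le k). \tag{2}
$$
The grids are nested, so $u_k=D_{s/q^k}(u)\le\min(u,s/q^k)$. The chain uses $k$ layers of $2q$ neurons. It also yields $u^2-u_k^2=\sum_l(u_{l-1}^2-u_l^2)$, whose nonnegative partial sums can be carried by one more neuron per layer. With summation units it has $O(q)$ weights.

Put $s_j=2^j/\sqrt d$ and $j_0=\lfloor\log\eta\rfloor$. Split $[0,d^{-1/2}]$ into $[0,s_{j_0}]$ and the intervals $[s_j,s_{j+1}]$ for $j_0\le j<0$. For the version on $\mathbb R^d$, continue with $j\ge0$ and cut the last interval off at 1.

For a coordinate $t=x_i$ and an interval $[a,b]$, let $u=\min(\sigma(|t|-a),b-a)$. Summing $2au+u^2$ over the intervals gives $t^2$ on $Q$, or $\bar x_i^2$ in the second version. Apply (2) to each $u$ with $s=b-a$. Use $q=1$ on the first interval, and
$$
q=\big\lceil(\min(2^j,1)/\eta)^{1/(2k)}\big\rceil
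$$
on the interval starting at $s_j$. Forming $u$ needs no extra layer, since $u_1$ and $2au+u^2-u_1^2$ are piecewise linear in $t$ with $O(q)$ knots.

The residual $u_k$ vanishes unless $a<|t|<b$, so at most one residual per coordinate is nonzero. Let $y_i$ be their sum. Let $A$ be the sum of $2au+u^2-u_k^2\ge0$ over all coordinates and intervals. This gives the required identity.

On the first interval, $u_k^2\le|t|s_{j_0}\le\eta|t|/\sqrt d$. On the others,
$$
u_k^2\le s_j^2q^{-2k}\le\eta\max(s_j/\sqrt d,\,s_j^2)\le\eta(|t|/\sqrt d+t^2).
$$
Summing and using $\|x\|_1\le\sqrt d\|x\|$ bounds $\|y\|^2$.

The values of $q$ for $j<0$ are bounded by a geometric series with sum $O(\eta^{-1/(2k)})$. Each of the $O(\log d)$ intervals with $j\ge0$ adds $O(\eta^{-1/(2k)})$. ∎

*Proof of Lemma 2.* (a) If $\|x\|\le1$, then $\|y\|^2\le2\eta\|x\|$, so $0\le\|x\|-\sqrt A\le2\eta$. If $\|x\|\ge1$, then $\|\bar x\|\ge1$, so $\sqrt A\ge1-2\eta$. In both cases $|f(\sqrt A)-f(\|x\|)|\le2\eta$. Interpolating $A\mapsto f(\sqrt A)$ at the points $(j\eta)^2$ adds error at most $\eta$ and uses $O(1/\eta)$ neurons.

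(b) Put $\epsilon=\eta/T$ and $a_j=j\epsilon$ for $0\le j\le\lceil1/\epsilon\rceil$. Take a smooth partition of unity $\chi_j$ on $[0,1]$ such that $\chi_j(A)\ne0$ implies $|\sqrt A-a_j|\le\epsilon$ there. Consecutive values of $a_j^2$ differ by at least $\epsilon^2$. We can therefore take each $\chi_j$ supported in $[-1,9]$, with its first four derivatives $O(\epsilon^{-8})$.

If $x\in Q$ and $\chi_j(A)\ne0$, then
$$
\|y\|^2\le w_j:=2\eta(a_j+3\eta),\qquad\Big|\|x\|-\sqrt{a_j^2+\|y\|^2}\Big|\le\epsilon .
$$
On $[0,1]$, the function $v\mapsto f\big(\sqrt{a_j^2+w_jv^2}\big)$ has Lipschitz constant at most $\min(\sqrt{w_j},w_j/a_j)\le4\eta$. It remains $O(\eta)$-Lipschitz in the variable $u=\sqrt{1-e^{-v^2}}$. Extend it by a constant up to $u=1$, and then evenly to $[-1,1]$.

By Jackson's theorem, an even polynomial of degree at most $2T$ approximates this extension within $O(\epsilon)$. Write it as $G_j(1-u^2)$. The polynomial $G_j$ has degree at most $T$ and is $O(1)$ on $[0,1]$, so its coefficients are $2^{O(T)}$. On $Q$ we obtain
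$$
f(\|x\|)=\sum_j\chi_j(A)\,G_j\big(e^{-\|y\|^2/w_j}\big)+O(\epsilon).
$$

The sum is a combination of $O(T/\epsilon)$ functions $\chi_j(A)e^{-l\|y\|^2/w_j}$, with $0\le l\le T$ and $(A,y)\in[-1,1]^{d+1}$. For $l\ge1$, the Fourier transform of the Gaussian factor is a probability density with second moment $2ld/w_j$. For $l=0$, regard the term as a function of $A$ alone. In each case the integral in Fact B is $(d/\epsilon)^{O(1)}$. Approximating every term within $\epsilon^22^{-CT}$ makes the total error $O(\epsilon)$ and uses $(2^Td/\eta)^{O(1)}$ neurons. The affine part costs two more. ∎

## C Shallow Functions

*Proof of Lemma 3.* All constants in this proof are absolute, and $M$ is large. Affine changes of variable preserve shallowness, midpoints and rank, so by John's theorem we may assume $B^d\subset K\subset dB^d$. The map back to the original coordinates sends $B^d$ into $B^d$, so $\phi$ is still $M$-Lipschitz.

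Put $\kappa=M^{-3}$, $K'=(1-\kappa)K$ and $K''=(1-2\kappa)K$. Then $K''+\kappa B^d\subset K'$ and $K'+\kappa B^d\subset K$. For affine $h$, write $\|h\|_K=\sup_K|h|$, and note that $\|\nabla h\|\le\|h\|_K$. Write the shallow function as
$$
g=\ell+\sum_{i\le m}c_i\sigma(h_i),\qquad\|\nabla h_i\|=1 .
$$
It satisfies $|g|\le2$ on $K$.

*Merge close neurons.* Define the distance between neurons $i$ and $j$ as $\min_\pm\|h_i\pm h_j\|_K$. There are fewer than $M^2/2$ pairs. Hence there is $\tau\in[2^{-M^3},1]$ such that no distance lies in $(\theta,\tau]$, where $\theta=2^{-M}\tau$. Being within distance $\theta$ is then an equivalence relation.

Choose a representative $h$ of each class. Using $\sigma(-t)=\sigma(t)-t$ and changing $\ell$, arrange that $\|h_i-h\|_K\le\theta$ throughout the class. On $K$, outside the *slab* $\{|h|\le\theta\}$, the class contributes $\ell_h\mathbf 1[h>0]$. Here $\ell_h$ is the sum of $c_ih_i$ over the class. Call $h$ *active* if its slab meets $K'$.

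*Bound the coefficients.* We claim that every active $h$ satisfies
$$
\|\ell_h\|_K\le M^{O(1)}/\tau . \tag{3}
$$
The hyperplane $\{h=0\}$ contains a point $p_0$ with $p_0+\frac\kappa2B^d\subset K$. Let $h'$ be any other representative, and write $h'=\lambda h+e$ with $\nabla e\perp\nabla h$. Since $\lambda^2+\|\nabla e\|^2=1$, we have $1-|\lambda|\le\|e\|_K$. Also $\|h\|_K\le2d$. Therefore
$$
\tau<(2d+1)\|e\|_K\le(2d+1)\big(|e(p_0)|+2d\|\nabla e\|\big).
$$

Choose $p$ uniformly from a $(d-1)$-dimensional cube in the hyperplane, centred at $p_0$, of side $\kappa/(2\sqrt d)$. Rescale its coordinates to $[-1,1]$. Then $h'(p)=e(p)$ is an affine function of them whose largest coefficient, counting the constant term, has size $\mu\ge\tau M^{-O(1)}$. Either some linear coefficient has size at least $\mu/(2d)$, or $|h'(p)|\ge\mu/2$ on the whole cube. In both cases
$$
\Pr[\,|h'(p)|\le2\zeta\,]<1/M
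$$
for $\zeta=\tau M^{-C}$ with a suitable $C\ge4$.

By a union bound, and since $\theta\ll\zeta$, some ball $p+\zeta B^d$ lies in $K$ and meets no slab except that of $h$. On each side of that slab it contains a ball of radius $\zeta/4$, on which $g$ is affine and bounded by 2. Both affine functions have norm at most $M^{O(1)}/\tau$ on $K$. They differ by $\ell_h$, which proves (3).

Inactive classes are affine on $K'$. So on $K'$, outside the active slabs, $g$ equals
$$
\tilde g=\ell_0+\sum_{h\text{ active}}\ell_h\mathbf 1[h>0]
$$
for some affine $\ell_0$. A uniform point of $\frac12B^d$ is within $\delta$ of a given hyperplane with probability $O(\delta\sqrt d)$. Hence $K'$ contains a ball of radius $M^{-O(1)}$ that avoids all slabs. There $|\ell_0|\le M^{O(1)}/\tau$, so $\ell_0$ also satisfies (3). It follows that
$$
|\tilde g(x)|\le M^{O(1)}\tau^{-1}(1+\|x\|)\qquad(x\in\mathbb R^d). \tag{4}
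$$

*Smooth.* Let $Z$ be a standard Gaussian vector, $s=M^{-6}$, and $G(x)=\mathbb E\,\tilde g(x+sZ)$. For $x\in K''$, split $\mathbb E|\tilde g(x+sZ)-\phi(x)|$ into three parts.

- The event $\|sZ\|>\kappa$ has probability at most $2Me^{-M^5/2}$. By (4), Cauchy–Schwarz and $\tau\ge2^{-M^3}$, it contributes $O(1/M)$.
- The event that $\|sZ\|\le\kappa$ and $x+sZ$ lies in a slab has probability at most $M\theta/s=M^72^{-M}\tau$. By (4), it contributes $O(1/M)$.
- Otherwise $\tilde g(x+sZ)=g(x+sZ)$, which is within $1/8+M\kappa$ of $\phi(x)$.

Thus $|G-\phi|\le1/8+O(1/M)$ on $K''$.

*Pass to polynomials.* With $\Phi$ the standard normal distribution function,
$$
G=\ell_0+\sum_{h\text{ active}}\Big(\ell_h\,\Phi(h/s)+s\langle\nabla\ell_h,\nabla h\rangle\,\Phi'(h/s)\Big).
$$
On $K$ we have $|h/s|\le2M^7$. Both $\Phi$ and $\Phi'$ are entire, and are bounded by $e^{O(M^{14})}$ on the disc of radius $8M^7$. By Cauchy's estimate, their Taylor polynomials of degree $D=\lceil M^{15}\rceil$ have error at most $2^{-D}$ on $[-2M^7,2M^7]$. By (3), substituting them changes $G$ by $O(1/M)$ on $K$. Call the result $\tilde G$.

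For $x\in K$, the point $(1-2\kappa)x$ lies in $K''$, and moving to it changes $\phi$ by at most $2\kappa dM\le2/M$. So $\tilde G((1-2\kappa)x)$ is within $1/4$ of $\phi(x)$ on $K$.

Evaluated at $(x+y)/2$, an affine function has rank at most 2, and a polynomial of degree $D$ in one affine form has rank at most $D+1$. The total rank is therefore at most $2+3M(D+1)\le M^{17}$. ∎
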